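# On the Persistence of Adversarial Alignment in Deep Continual Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng et al. (2025) proved that, in a deep linear network, the first gradient of a randomly rotated new task aligns with the sharp directions of the old task. They left the later steps open. We determine the alignment of the accumulated update over the whole of training in their model, for high dimension, small steps and a well-fitted old task. It converges to an explicit curve, uniformly in time and in the singular values of the task. The infimum of this curve is $\dim\theta/(2dr_*)$, where $d$ is the input dimension and $r_*$ is an effective rank no larger than the rank of the task. The infimum is approached at the end of training, so the resulting lower bound is optimal, constant included. We also prove explicit all-time bounds for new tasks that are neither random nor rotations, and a partial extension to deep ReLU networks.

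---

A network trained on a new task often forgets an old one. To second order, the damage is governed by the old-task curvature along the update. Peng et al. (2025) call this curvature, divided by the curvature along a random direction, the *adversarial alignment*. Their main theorem bounds it below for the first gradient, in a deep linear network (DLN) whose new task is a random rotation of the old one. Their experiments show that alignment continues after the first step and appears in nonlinear networks. They list both as open theoretical problems.

Subsequent analyses are local in time or empirical. Springer et al. (2026) show that gradient flow drifts into a sensitive subspace on a short interval, under a curvature-coupling assumption. Hidekel and Raviv (2026) predict forgetting from the initial tangent kernel and measure how long the prediction lasts. Kallel et al. (2026) observe that the update of a whole task concentrates on dominant singular directions. For DLNs, Deng et al. (2026) describe the Hessian spectrum, and Dominé et al. (2024) solve two-layer dynamics, including forgetting curves. To our knowledge, no earlier result bounds the alignment for all training times.

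Linearization cannot give such a bound, because the weights move a distance comparable to the size of a layer. Low rank alone does not give it either. The subspace in which the weights move contains flat directions, obtained by changing the hidden bases, and the update might accumulate there. The danger is greatest when some singular values are tiny, since they are learned arbitrarily slowly.

We control this drift and obtain three results.

1. We find the exact high-dimensional alignment at every time (Theorem 1).
2. We prove explicit all-time lower bounds for deterministic new tasks (Theorem 2).
3. We prove a lower bound for ReLU networks that holds whenever the weight norm is at most its initial value (Theorem 3).

## 1 Results

### 1.1 Preliminary

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. Task $j\in\{1,2\}$ has loss $\mathcal L_j(\theta)=\frac12\|f_\theta(X_j)-Y_j\|^2$.

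Training on the old task, with weight decay $\lambda>0$, ends at $\theta_1$. From there we run gradient descent on $\mathcal L_2$ with step $\eta$. We denote the $k$-th iterate by $\theta(k\eta)$ and interpolate linearly; $\eta=0$ means gradient flow. The update is $\Delta(t)=\theta(t)-\theta_1$. With $H=\nabla^2\mathcal L_1(\theta_1)$, its alignment is
$$
\alpha(t)=\dim\theta\cdot\frac{\Delta(t)^\top H\Delta(t)}{\operatorname{tr}H\cdot\|\Delta(t)\|^2}. \tag{1}
$$
For an isotropic random update, the mean of this ratio is $1$.

A DLN has layers $W_1,\dots,W_L\in\mathbb R^{d\times d}$, with $L\ge2$. We write $W_{j:i}=W_j\cdots W_i$ and $W=W_{L:1}$, and let $W^\circ$ be the value of $W$ at $\theta_1$. For whitened inputs, $\mathcal L_j=\frac12\|W-\Phi_j\|^2$ up to a constant, where $\Phi_j=Y_jX_j^\top$.

Let $S=\operatorname{diag}(s_1,\dots,s_r)$ contain the nonzero singular values of $\Phi_1$, and let $P$ project onto its row space. A *rotated task* has $X_2=RX_1$ and $Y_2=Y_1$ with $R$ orthogonal, so that $\Phi_2=\Phi_1R^\top$.

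Peng et al. average the numerator and denominator of (1) over a Haar-distributed $R$. As the interpolation error vanishes, their main theorem gives
$$
\alpha(\text{first step})\ \gtrsim\ \frac{\dim\theta}{2d\,\operatorname{erank}(S^{2-2/L})},\qquad \operatorname{erank}(A)=\frac{(\operatorname{tr}A)^2}{\operatorname{tr}A^2}. \tag{2}
$$

### 1.2 Persistence of Adversarial Alignment

The limiting dynamics are described by a planar system that depends only on the depth:
$$
b'=-a^{2L-2}b,\qquad c'=a^{L-1}(1-a^{L-1}c),\qquad a=\sqrt{b^2+c^2},\qquad b(0)=1,\quad c(0)=0. \tag{3}
$$
Here $b$ and $c$ are the first-layer weights on an old and a new input direction, and $a$ is the weight in every other layer. Define
$$
M=(L-1)(1-a)^2+(1-b)^2+c^2,\qquad N=\big((L-1)(1-a)+1-b\big)^2+c^2,
$$
and, with $\tau_k=s_k^{2-2/L}t$,
$$
\bar\alpha(t)=\frac{\dim\theta}{2d\sum_k s_k^{2-2/L}}\cdot\frac{\sum_k s_k^2\,N(\tau_k)}{\sum_k s_k^{2/L}\,M(\tau_k)}. \tag{4}
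$$

Fix $L$ and $r$. Let $d\to\infty$ while the relative interpolation error and the normalized step size tend to zero. **Theorem 1** shows that, with probability tending to one over $R$,
$$
\sup_{t>0}\left|\frac{\alpha(t)}{\bar\alpha(t)}-1\right|\longrightarrow0 .
$$
The convergence is uniform over all spectra $S$, however ill-conditioned. Moreover,
$$
\boxed{\ \inf_{t>0}\bar\alpha(t)=\lim_{t\to\infty}\bar\alpha(t)=\frac{\dim\theta}{2d\,r_*},\qquad r_*=\frac{\sum_k s_k^{2/L}\cdot\sum_k s_k^{2-2/L}}{\sum_k s_k^2}\le r.\ } \tag{5}
$$

This has three consequences for (2).

**The bound persists in two cases.** If $L=2$ or all $s_k$ are equal, then $r_*=\operatorname{erank}(S^{2-2/L})$. The right side of (2) is then the exact infimum over the whole of training.

**In general the effective rank must change.** We always have $r_*\ge\operatorname{erank}(S^{2-2/L})$, and for $L\ge3$ the ratio is unbounded. Take $s_1=1$ and $s_2=\dots=s_r=r^{-L/(2L-2)}$. Then the effective rank in (2) is below $4$, while $r_*\ge r^{(L-2)/(L-1)}$.

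**The extra amplification from depth is temporary.** At the start,
$$
\bar\alpha(0^+)\ \ge\ \frac{L^2+1}{L+1}\cdot\frac{\dim\theta}{2d\,\operatorname{erank}(S^{2-2/L})}, \tag{6}
$$
with equality when all $s_k$ are equal. The second, tighter bound of Peng et al. already detects a factor of order $L$ at the first step. By (5), this factor is gone at the end of training.

### 1.3 Adversarial Alignment for General New Tasks

Randomness of the new task is not essential. **Theorem 2** treats gradient flow on any whitened new task whose target is small on the old input directions. For sufficiently weak weight decay and every $t>0$, it gives
$$
\alpha(t)\ge\frac{\dim\theta}{600\,\kappa^6\,r\,(2d+(L-2)r)}, \tag{7}
$$
where $\kappa$ is a condition number. For bounded $\kappa$ and $d\ge Lr$, this has the order of (5), with no loss in depth or rank.

A second bound has no condition number. It requires smallness of the target on just one old input direction:
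$$
\alpha(t)\ge\frac{\dim\theta}{500\,L^3r^2\,(2d+(L-2)r)}. \tag{8}
$$
In that setting a single Hessian eigenvector carries at least a $1/(300L^4r)$ fraction of $\|\Delta(t)\|^2$ at all times. For a random update the mean fraction is $1/(Ld^2)$.

### 1.4 Adversarial Alignment in ReLU Networks

For a bias-free ReLU network we replace $H$ by the Gauss–Newton matrix. The new task is arbitrary, provided that the old network does worse on it than the zero predictor. **Theorem 3** shows that, whenever $\|\theta(t)\|\le\|\theta_1\|$,
$$
\alpha(t)\ge\frac{\chi^2\dim\theta}{16L\,(d+d_y+L)}. \tag{9}
$$
Here $d_y$ is the output dimension, and $\chi$ is an explicit quantity that does not involve the hidden widths. The norm condition holds automatically until the network first beats the zero predictor on the new task.

## 2 Discussion

Peng et al. conjectured that alignment weakens later in training because the weights gain rank. In the idealized model the rank never increases, yet alignment weakens for two other reasons. The upper layers shrink and then recover, leaving the final update in the first layer. Weak modes also contribute to the update late, and they have less curvature. Equation (5) gives the level at which this decline stops.

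Our results have the following limitations.

1. The threshold in Theorem 1 depends only on depth, rank and accuracy, but it is not explicit.
2. Theorem 2 is explicit, but its constants are poor and it needs weaker weight decay than the first-step theorem of Peng et al.
3. Both linear results assume whitened inputs. All three results assume no weight decay on the new task.
4. Theorem 3 settles the nonlinear problem only in part. It says nothing while the norm exceeds its initial value, and $\chi$ can be exponentially small in depth.

## 3 Methods

### 3.1 Assumptions of Theoretical Results

**Assumption 1.** The model is a DLN, $X_1X_1^\top=X_2X_2^\top=I$, and $\Phi_1$ has rank $r\ge1$.

**Assumption 2.** $\theta_1$ is a stationary point of $\mathcal L_1+\frac\lambda2\|\theta\|^2$.

**Assumption 3** (Theorem 2 only). This stationary point is a local minimum, and $W^\circ$ has rank $r$.

Peng et al. also list local minimality for the unregularized loss. Together with Assumption 2 it would force $\theta_1=0$, so we omit it.

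**Assumption 4** (Theorem 3, in place of Assumptions 1–3). The model is
$$f_\theta(x)=W_L\phi(W_{L-1}\cdots\phi(W_1x)),\qquad \phi(z)=\max(z,\beta z),\quad 0\le\beta\le1,$$
with $L\ge2$ and arbitrary hidden widths. We have $\|X_1\|_2,\|X_2\|_2\le1$. The point $\theta_1\neq0$ is Clarke stationary for $\mathcal L_1+\frac\lambda2\|\theta\|^2$, and $\theta(t)$ is an absolutely continuous solution of $\dot\theta\in-\partial\mathcal L_2(\theta)$.

### 3.2 Tools from Earlier Work

Decoupled modes of linear networks go back to Saxe et al. (2014), and conservation of balancedness to Arora et al. (2018). Shachaf et al. (2021) use balancedness to study fine-tuning of rank-one networks. The normal form and trace formula in Lemma 4 are essentially those of Peng et al.

Lemma 1 adapts the *talweg* argument for the length of gradient curves (Kurdyka, 1998; D'Acunto and Kurdyka, 2021). We combine it with the symmetry of the hidden layers. Our use of Euler's identity and stationarity follows the literature on homogeneous networks (Lyu and Li, 2020).

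For ReLU networks we use three standard facts.

- **(F1)** Freezing the activation slopes in $\{\beta,1\}$, sample by sample, gives a map that is linear in each layer. Every Clarke Jacobian $J$ of $\theta\mapsto f_\theta(X)$ is a convex combination of Jacobians of frozen maps that agree with the network at $\theta$ (Scholtes, 2012).
- **(F2)** The Clarke subgradients of the squared loss are the vectors $J^\top(f_\theta(X)-Y)$ (Clarke, 1983).
- **(F3)** Along the flow, $\frac{d}{dt}\mathcal L_2=-\|\dot\theta\|^2$ for almost every $t$ (Davis et al., 2020).

## A Theoretical Results for Adversarial Alignment

### A.1 Technical Lemmas

For $x_1,\dots,x_r\ge0$, put $\psi(p)=\sum_kx_k^p$, with $\psi(0)=r$. Hölder's inequality gives
$$
\psi(q)\psi(q')\le\psi(p)\psi(p')\quad\text{if }0\le p\le q\le q'\le p'\text{ and }p+p'=q+q'. \tag{10}
$$

**Lemma 1 (Length near an orbit).** Let $\ell$ be a polynomial on a Euclidean space, invariant under a group $\mathcal G$ of linear isometries. Let $B$ be a closed ball of radius $\delta'$. Let $\gamma$ be a piecewise $C^1$ curve in $\mathcal GB$ along which $\ell$ strictly decreases and
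$$-\tfrac{d}{dt}\ell(\gamma)\ge\tfrac13\|\nabla\ell(\gamma)\|\,\|\dot\gamma\|.$$
Then $\gamma$ has length at most $C\delta'$, where $C$ depends only on the dimension and the degree of $\ell$.

*Proof.* For $z\in\ell(B)$, let $h(z)$ be the minimum of $\|\nabla\ell\|$ on $B\cap\ell^{-1}(z)$. By semialgebraic choice, we can select a minimizer $x(z)$ that is semialgebraic jointly in $z$, the coefficients of $\ell$, and the center and radius of $B$.

By the uniform monotonicity theorem, removing at most $K$ points from $\ell(B)$ leaves intervals on which every coordinate of $x(z)$ is $C^1$ and monotone. Here $K$ depends only on dimension and degree. Both facts are in van den Dries (1998, Chapters 3, 6 and 7).

Each coordinate varies by at most $2\delta'$ on each interval, so $\int\|x'(z)\|\,dz\le C'\delta'$. Differentiating $\ell(x(z))=z$ gives $1\le h(z)\|x'(z)\|$. By invariance, $\|\nabla\ell(\gamma)\|\ge h(\ell(\gamma))$. Changing variables to $z=\ell(\gamma(t))$ yields
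$$\operatorname{length}(\gamma)\le3\int_{\ell(B)}\frac{dz}{h(z)}\le3C'\delta'. \qquad∎$$

**Lemma 2 (A single mode).** In (3), $b$ decreases to $0$, $c$ increases to $1$, and $0<a\le1$. As $\tau\to0$, we have $M\sim(L+1)\tau^2$ and $N\sim(L^2+1)\tau^2$. As $\tau\to\infty$, both tend to $2$. Finally,
$$
M(\tau)\le N(\tilde\tau)\qquad\text{whenever }\tau\le\tilde\tau. \tag{11}
$$

*Proof.* We have $b>0$ and $a'=a^{L-2}(c-a^{L+1})$. At $a=1$ this derivative is $c-1<0$, so $a<1$ for $\tau>0$. Thus $c$ increases and $b$ decreases. They converge to an equilibrium with $c>0$, which must be $(b,c)=(0,1)$. The asymptotics at zero follow from $a'(0)=b'(0)=-1$ and $c'(0)=1$.

For (11), put $n=L-1$, $u=1-b$ and $v=1-a$, so that $0\le v\le u$. Since $u^2+c^2=2u-2v+v^2$,
$$
M=2u+v(Lv-2),\qquad N=2u+(n^2+1)v^2+2(nu-1)v.
$$
Plain letters denote values at $\tau$, and tildes denote values at $\tilde\tau$.

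*Case 1: $\tilde v\ge v$.* Comparing terms in the definitions gives $M\le\tilde M\le\tilde N$.

*Case 2: $\tilde v<v\le2/L$.* Since $\tilde u\ge u\ge v$,
$$\tilde N-M\ge2(nv-1)\tilde v+v(2-Lv).$$
The right side is affine in $\tilde v$. It is nonnegative at $\tilde v=0$ and equals $(L-2)v^2\ge0$ at $\tilde v=v$.

*Case 3: $\tilde v<v$ and $v>2/L$.* The equations give $v'\le a^Lc'$, and hence $a^{-n}\le1+nc$ at all times. The minimum $a_*$ of $a$ is attained at a time when $c=a_*^{L+1}$.

Put $y=n\log(1/a_*)$, so that $y\ge nv>1$. Evaluating the last inequality at the minimum gives
$$1-e^{-y}\le na_*^{2L}\le ne^{-2y}.$$
This implies $n\ge e^y(e^y-1)>4$, and $a^{2L}\ge1/(2n)$ at all times. It also implies
$$nv^2\le\frac{y^2}{n}\le\frac{y^2}{e^y(e^y-1)}\le\frac1{e(e-1)}<0.215,$$
because the third expression decreases for $y\ge1$.

The ratio $p=c/a^{L+1}$ starts at zero and satisfies
$$a^2p'=1-a^{2L}p-(L+1)a^{2L}p(p-1).$$
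The right side is negative at $p=2$ and positive at $p=1$. Hence $p\le2$ always, and $p$ stays at least $1$ once it reaches $1$. The first fact gives $c\le2(1-2/L)^L\le2e^{-2}$, so $M<u^2+0.29$.

Since $\tilde v<v$, we have $a'>0$, that is $p>1$, somewhere between $\tau$ and $\tilde\tau$. Therefore $\tilde c\ge\tilde a^{L+1}\ge1-(n+2)\tilde v$. By Cauchy–Schwarz and $n\ge5$,
$$\tilde N\ge\tilde u^2+n^2\tilde v^2+\tilde c^2\ge u^2+\frac{n^2}{n^2+(n+2)^2}\ge u^2+\frac{25}{74}>M. \qquad∎$$

For the next lemma, define
$$\Gamma(t)=\mathcal L_2(\theta(t))-\mathcal L_2(0),\qquad \Gamma_0=\Gamma(0),\qquad D(t)=\Gamma_0-\Gamma(t).$$

**Lemma 3 (Initial shrinkage).** Consider gradient flow for a DLN or under Assumption 4, and suppose $\Gamma_0>0$. Then $\frac{d}{dt}\frac12\|\theta\|^2\le-L\Gamma$ almost everywhere, and
$$
\int_0^t\|\dot\theta\|\le\sqrt{tD(t)},\qquad D(t)\ge\frac{\Gamma_0x}{1+x}\quad\text{for }0\le x\le\frac{L^2\Gamma_0t}{\|\theta_1\|^2}.
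$$

*Proof.* Write $f=f_\theta(X_2)$. Euler's identity, which follows from (F1), gives
$$-\langle\dot\theta,\theta\rangle=L\langle f-Y_2,f\rangle=L\big(\Gamma+\tfrac12\|f\|^2\big)\ge L\Gamma.$$
By (F3), $D=\int_0^t\|\dot\theta\|^2$, and Cauchy–Schwarz gives the length bound.

While $\Gamma>0$, the norm decreases, so $\|\dot\theta\|\ge L\Gamma/\|\theta_1\|$. Thus $(1/\Gamma)'\ge L^2/\|\theta_1\|^2$. Integrating gives $\Gamma\le\Gamma_0/(1+x)$, which also holds once $\Gamma\le0$. ∎

### A.2 Inductive Bias of the Old Task

We call $\theta$ *balanced* if $W_{i+1}^\top W_{i+1}=W_iW_i^\top$ for all $i$. In that case all layers have the same singular values, and $W^\top W=(W_1^\top W_1)^L$.

The gradient of $\frac12\|W-\Phi\|^2$ in layer $i$ is $G_i=W_{L:i+1}^\top(W-\Phi)W_{i-1:1}^\top$. It satisfies
$$
W_{i+1}^\top G_{i+1}=G_iW_i^\top. \tag{12}
$$

**Lemma 4 (Normal form).** Under Assumptions 1–2, there are orthonormal bases in which every layer of $\theta_1$ equals $\Sigma\oplus0$ and $\Phi_1=S\oplus0$. Here $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_r)\succeq0$, and $s_k=\sigma_k^L+\lambda\sigma_k^{2-L}$ whenever $\sigma_k>0$. Moreover,
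$$
2d\operatorname{tr}\Sigma^{2L-2}\le\operatorname{tr}H\le(2d+(L-2)r)\operatorname{tr}\Sigma^{2L-2}. \tag{13}
$$

*Proof.* Stationarity says $G_i=-\lambda W_i$, so (12) implies balancedness. Successive polar decompositions give bases in which all layers equal $\Sigma'\oplus0$, with $\Sigma'$ diagonal and positive.

The stationarity equations for layers $1$ and $L$ then give $\Phi_1=(\Sigma'^L+\lambda\Sigma'^{\,2-L})\oplus\Phi'$. Diagonalizing $\Phi'$ leaves the layers unchanged.

Since $W$ is affine in each single weight,
$$\operatorname{tr}H=\sum_i\|W_{L:i+1}\|^2\|W_{i-1:1}\|^2.$$
The two end terms each equal $d\operatorname{tr}\Sigma^{2L-2}$. By (10), each other term is at most $r\operatorname{tr}\Sigma^{2L-2}$. ∎

We use these bases from now on, and write $P=I_r\oplus0$ in every layer.

Under Assumption 3, order the coordinates so that $\sigma_1\ge\dots\ge\sigma_r>0$. Put $\rho=\lambda/\sigma_r^{2L-2}$, which is the interpolation error of Peng et al. For an update $\Delta=(\Delta_1,\dots,\Delta_L)$, define
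$$
q_k=\sum_i(\Delta_i)_{kk},\qquad Q_1^2=\sum_{k\le r}\sigma_k^{2L-2}q_k^2,\qquad Q_2^2=\sum_{k\le r<j}\sigma_k^{2L-2}(\Delta_1)_{kj}^2,
$$
and $Q^2=Q_1^2+Q_2^2$.

**Lemma 5 (Sharp directions).** Under Assumptions 1–3, $\xi_k=(e_ke_k^\top,\dots,e_ke_k^\top)$ is an eigenvector of $H$ with eigenvalue $L\sigma_k^{2L-2}-(L-1)\lambda$ for each $k\le r$. For every $\Delta$,
$$
\Delta^\top H\Delta\ge(1-\rho)Q^2-\lambda\|\Delta\|^2. \tag{14}
$$

*Proof.* Along $\theta_1+x\xi_k$, only the $(k,k)$ entry of each $G_i$ changes. It equals $((\sigma_k+x)^L-s_k)(\sigma_k+x)^{L-1}$. Its derivative at zero is the stated eigenvalue.

Next, perturb only the first layer by $e_ke_j^\top$, where $k\le r<j$. The derivative of $G_1$ is $\sigma_k^{2L-2}e_ke_j^\top$. The derivatives of the other $G_i$ vanish, since $W_1e_j=0$ and $(W^\circ-\Phi_1)e_j=0$. So these perturbations are eigenvectors with eigenvalues $\sigma_k^{2L-2}$.

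All the listed eigenvectors are mutually orthogonal, and $\|\xi_k\|^2=L$. Local minimality gives $H+\lambda I\succeq0$. Keeping only their contributions to $\Delta^\top(H+\lambda I)\Delta$ proves (14). ∎

### A.3 Dynamics of the New Task

**Lemma 6 (Invariants).** Under Assumptions 1–2, gradient flow on the new task exists for all time and stays balanced. It satisfies $W_i=PW_i$ for $i<L$ and $W_i=W_iP$ for $i>1$. In particular, all layers and layer gradients have rank at most $r$. For every fixed vector $e$,
$$
\tfrac{d}{dt}\|W_1e\|^2=-2\langle We,(W-\Phi_2)e\rangle. \tag{15}
$$
The common spectral norm $\omega(t)$ of the layers satisfies
$$
\tfrac{d^+}{dt}\omega^2\le2\omega^L(\|\Phi_2\|_2-\omega^L),\qquad \omega^L\le\max(\omega(0)^L,\|\Phi_2\|_2). \tag{16}
$$

*Proof.* Balancedness is conserved by (12). The conditions involving $P$ define a linear subspace that contains the gradient at each of its points. Equation (15) follows from the formula for $G_1$.

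For a top right singular vector $e$ of $W_1$, balancedness gives $\|We\|=\omega^L$. Danskin's theorem applied to (15) yields the first part of (16). The second part and global existence follow. ∎

Let $\mathcal V$ be the parameter space with $W_1\in\mathbb R^{r\times2r}$ and all other layers in $\mathbb R^{r\times r}$. For a diagonal $S\succeq0$, define the *model flow* to be gradient flow in $\mathcal V$ with target $[0,S]$, started at $([S^{1/L},0],S^{1/L},\dots,S^{1/L})$.

Substitution shows that its solution is
$$
W_1=\big[\operatorname{diag}(s_k^{1/L}b(\tau_k)),\ \operatorname{diag}(s_k^{1/L}c(\tau_k))\big],\qquad W_i=\operatorname{diag}(s_k^{1/L}a(\tau_k))\quad(i\ge2).
$$
Let $\Delta_S(t)$ be its update. Let $H_S$ be the Hessian, at the starting point, of the loss with target $[S,0]$. The residual of that loss vanishes there, so $\Delta^\top H_S\Delta=\|\sum_iW_{L:i+1}\Delta_iW_{i-1:1}\|^2$. Therefore
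$$
\|\Delta_S\|^2=\sum_ks_k^{2/L}M(\tau_k),\qquad \Delta_S^\top H_S\Delta_S=\sum_ks_k^2N(\tau_k). \tag{17}
$$

The next lemma allows a singular $\bar S$. This is what makes Theorem 1 uniform in the spectrum.

**Lemma 7 (Stability for all time).** Let $\bar\theta(t)$ be the model flow for a diagonal $\bar S\succeq0$. Let $\theta_m(t)$ be gradient descent in $\mathcal V$ on $\ell_m=\frac12\|W-\Psi_m\|^2$, with step $\eta_m\ge0$. Suppose that $\Psi_m\to[0,\bar S]$, $\theta_m(0)\to\bar\theta(0)$ and $\eta_m\to0$. Then
$$
\sup_{t>0}\frac{\|\theta_m(t)-\theta_m(0)-\Delta_{\bar S}(t)\|}{\min(t,1)}\longrightarrow0 .
$$

*Proof.* **Bounded times.** By Grönwall's inequality and the convergence of Euler's method, $\theta_m\to\bar\theta$ uniformly on bounded intervals. The velocities also converge uniformly there. Integrating them proves the claim on every bounded interval.

**The limiting orbit.** Let $\bar\ell$ be the limiting loss. By Lemma 2, $\bar\theta(t)$ converges to a balanced point $\theta^*$ with $\bar\ell(\theta^*)=0$. The group $\mathcal G=O(r)^{L-1}$ acts by changing the hidden bases. It preserves norms and every $\ell_m$.

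We claim that every balanced zero of $\bar\ell$ lies in $\mathcal G\theta^*$. At such a point, $W_1^\top W_1=(W^\top W)^{1/L}=W_1^{*\top}W_1^*$. So a change of the first hidden basis makes $W_1=W_1^*$. Balancedness lets us repeat this through layer $L-1$.

Now $W_L^\top W_L=\bar S^{2/L}$, so $W_L$ vanishes on $\ker\bar S$. The equation $W=[0,\bar S]$ determines $W_L$ on the range of $\bar S$. Hence $W_L=W_L^*$, proving the claim.

Fix $\delta'\in(0,1)$. Let $B$ be the closed ball of radius $\delta'$ about $\theta^*$, and put $\mathcal B=\{\theta:\|\theta\|\le\|\theta^*\|+2\}$. Define the imbalance
$$I(\theta)=\max_i\|W_{i+1}^\top W_{i+1}-W_iW_i^\top\|.$$
By compactness, there is $\varepsilon'>0$ such that
$$
\theta\in\mathcal B,\quad \bar\ell(\theta)\le\varepsilon',\quad I(\theta)\le\varepsilon'\quad\Longrightarrow\quad\theta\in\mathcal GB. \tag{18}
$$

**Late times.** Choose $T\ge1$ such that $\bar\ell(\bar\theta(t))<\varepsilon'/4$ and $\bar\theta(t)\in B$ for all $t\ge T$. Let $T_m$ be the first iteration time at or after $T$, with $T_m=T$ for flow. For large $m$, the point $\theta_m(T_m)$ lies in the interior of $\mathcal B$. Its loss $\ell_m$ and its imbalance are both below $\varepsilon'/2$.

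Follow the curve from $T_m$ for as long as it remains in $\mathcal B$. The gradients of the $\ell_m$ have a common Lipschitz constant there. So for large $m$, on a step with initial gradient $g$, we have $\|\nabla\ell_m(\theta_m(t))-g\|\le\frac12\|g\|$. Consequently,
$$
-\tfrac{d}{dt}\ell_m(\theta_m)\ge\tfrac12\|g\|^2\ge\tfrac13\|\nabla\ell_m(\theta_m)\|\,\|\dot\theta_m\|. \tag{19}
$$

By (12), a step of duration $s\le\eta_m$ changes each imbalance matrix by $s^2(G_{i+1}^\top G_{i+1}-G_iG_i^\top)$. The norm of this change is at most $s^2\|g\|^2$. By (19), that is at most $2\eta_m$ times the loss decrease on the step. The total change after $T_m$ is therefore at most $\eta_m\varepsilon'$. For flow, (19) is immediate and the imbalance is constant.

Since $\ell_m\to\bar\ell$ uniformly on $\mathcal B$, implication (18) keeps the curve in $\mathcal GB$ for large $m$. This set lies in the interior of $\mathcal B$, so the curve never leaves it.

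The loss strictly decreases unless the curve has stopped. Lemma 1 thus bounds the entire remaining length by $C\delta'$, with $C$ depending only on $L$ and $r$. Hence
$$\sup_{t\ge T_m}\|\theta_m(t)-\bar\theta(t)\|\le(C+2)\delta'+o(1).$$
Since $\delta'$ was arbitrary, the lemma follows. ∎

### A.4 Exact Alignment throughout Training

**Theorem 1.** For every $L\ge2$, $r\ge1$ and $\delta\in(0,1)$, there is $\varepsilon=\varepsilon(L,r,\delta)>0$ with the following property. Suppose Assumptions 1–2 hold, $\Phi_2=\Phi_1R^\top$ for an orthogonal $R$, and
$$
d\ge\frac1\varepsilon,\qquad \|W^\circ-\Phi_1\|\le\varepsilon\|\Phi_1\|,\qquad \|\Phi_2P\|\le\varepsilon\|\Phi_1\|,\qquad 0\le\eta\le\varepsilon\|\Phi_1\|_2^{2/L-2}.
$$
Then $|\alpha(t)/\bar\alpha(t)-1|\le\delta$ for all $t>0$. The curve $\bar\alpha$ satisfies (5) and (6). In particular,
$$
\alpha(t)\ge(1-\delta)\frac{\dim\theta}{2d\,r_*}\quad\text{for all }t>0,\qquad \limsup_{t\to\infty}\alpha(t)\le(1+\delta)\frac{\dim\theta}{2d\,r_*}.
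$$
For Haar-distributed $R$, the condition on $\Phi_2P$ holds with probability at least $1-r/(\varepsilon^2d)$.

*Proof.* **Reduction to fixed dimension.** Suppose no such $\varepsilon$ exists, and take counterexamples indexed by $m$ with $\varepsilon_m\to0$. Rescale weights, targets and time so that $s_1=\|\Phi_1\|_2=1$. Along a subsequence, $S_m\to\bar S$, and hence $\Sigma_m\to\bar S^{1/L}$.

Only the first $r$ rows of $\Phi_2$ are nonzero, and their Gram matrix is $S_m^2$. Let $C_m$ be their first $r$ columns, so that $C_m\to0$. For $d\ge2r$, a rotation of the last $d-r$ input coordinates puts these rows in the form $[\Psi_m,0]$, where
$$\Psi_m=\big[C_m,\ (S_m^2-C_mC_m^\top)^{1/2}\big]\longrightarrow[0,\bar S].$$
This rotation does not change $\theta_1$ or $\Phi_1$.

Embed $\mathcal V$ as the upper-left blocks of the layers. The new-task gradient at a point of $\mathcal V$ lies in $\mathcal V$, so training stays there.

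**Convergence.** Apply Lemma 7 to the actual training curves, and also to the model flows for $S_m$. Both updates equal $\Delta_{\bar S}(t)+o(1)\min(t,1)$, uniformly in $t$. The restriction of $H$ to $\mathcal V$ converges to $H_{\bar S}$, and so does $H_{S_m}$.

By Lemma 2 and $\bar s_1=1$, both expressions in (17) for $\bar S$ lie between positive constant multiples of $\min(t,1)^2$. Therefore
$$
\frac{\|\Delta(t)\|^2}{\sum_ks_k^{2/L}M(\tau_k)}\to1,\qquad \frac{\Delta(t)^\top H\Delta(t)}{\sum_ks_k^2N(\tau_k)}\to1, \tag{20}
$$
uniformly in $t>0$. By (13), $\operatorname{tr}H/(2d\sum_ks_k^{2-2/L})\to1$. Thus $\alpha/\bar\alpha\to1$ uniformly, a contradiction.

**The infimum.** Put $\widehat M(\tau)=\max_{\tau'\le\tau}M(\tau')$. This function is nondecreasing, and $M\le\widehat M\le N$ by (11). Both $s_k^{2-2/L}$ and $\widehat M(\tau_k)$ are nondecreasing in $s_k$. Chebyshev's sum inequality with weights $s_k^{2/L}$ gives
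$$
\frac{\sum_ks_k^2N(\tau_k)}{\sum_ks_k^{2/L}M(\tau_k)}\ \ge\ \frac{\sum_ks_k^{2/L}\,s_k^{2-2/L}\,\widehat M(\tau_k)}{\sum_ks_k^{2/L}\,\widehat M(\tau_k)}\ \ge\ \frac{\sum_ks_k^2}{\sum_ks_k^{2/L}}.
$$
The left side tends to the right side as $t\to\infty$, because $M,N\to2$. This proves the equalities in (5).

**The remaining claims.** Apply (10) with $x_k=s_k^{2/L}$. It gives
$$\operatorname{erank}(S^{2-2/L})=\frac{\psi(L-1)^2}{\psi(2L-2)}\le\frac{\psi(1)\psi(L-1)}{\psi(L)}=r_*\le r.$$
By Lemma 2,
$$\bar\alpha(0^+)=\frac{L^2+1}{L+1}\cdot\frac{\dim\theta}{2d}\cdot\frac{\psi(3L-2)}{\psi(L-1)\psi(2L-1)}.$$
Now (6) follows from $\psi(2L-2)\psi(2L-1)\le\psi(L-1)\psi(3L-2)$.

Finally, $\mathbb E\|\Phi_2P\|^2=(r/d)\|\Phi_1\|^2$ for Haar $R$. Markov's inequality gives the probability bound. ∎

*Remark.* For gradient flow, the averaged alignment of Peng et al. has the same limit. Normalize $s_1=1$. On the event in Theorem 1, equation (20) controls numerator and denominator separately. On its complement, whose probability vanishes, Lemma 6 bounds both by $C(L,r)\min(t,1)^2$.

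### A.5 Lower Bounds for General New Tasks

**Theorem 2.** Under Assumptions 1–3, run gradient flow on an arbitrary target $\Phi_2$.

**(a)** Put $\kappa=\max(\sigma_1^L,\|\Phi_2\|_2)/\sigma_r^L$. If
$$\|\Phi_2P\|\le\frac{\|W^\circ\|}{20\kappa},\qquad \rho\le\frac1{1000\kappa^6},$$
then (7) holds for all $t>0$.

**(b)** If
$$\|\Phi_2\|_2\le\Big(1+\frac1{20L}\Big)\sigma_1^L,\qquad \|\Phi_2e_1\|\le\frac{\sigma_1^L}2,\qquad \rho\le\frac1{1000L^3r},$$
then (8) holds and $\cos^2(\Delta(t),\xi_1)\ge1/(300L^4r)$ for all $t>0$.

For a Haar-rotated task and $\rho$ as stated, the conditions on $\Phi_2$ hold with probability at least $1-401\kappa^2r/d$ in (a), and at least $1-5r/d$ in (b).

*Proof of (a).* Rescale so that $\max(\sigma_1^L,\|\Phi_2\|_2)=1$. Then $\sigma_r^L=1/\kappa$, and all layers have spectral norm at most $1$ by Lemma 6.

Put $F=\|W^\circ\|$, so that $r/\kappa^2\le F^2\le r$. Since $\Gamma_0=\frac12F^2-\langle W^\circ,\Phi_2P\rangle$, we have $0.45F^2\le\Gamma_0\le r$. We use Lemma 3 with $x=L\Gamma_0t/r$, which is allowed because $\|\theta_1\|^2\le Lr$.

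**Motion of the product.** If $x\le1$, Lemma 3 gives $t\le2rD/(L\Gamma_0^2)$. Hence
$$
\|\Delta\|\le\int_0^t\|\dot\theta\|\le\sqrt{2r/L}\;D/\Gamma_0. \tag{21}
$$
As $\|\dot W\|\le\sqrt L\|\dot\theta\|$, it follows that $\|W-W^\circ\|\le\sqrt{2r}\,D/\Gamma_0$. If $x\ge1$, then $D\ge\Gamma_0/2$ and $\|W-W^\circ\|\le2\sqrt r$. At every time, therefore,
$$
\|W-W^\circ\|\le4\sqrt r\,D/\Gamma_0. \tag{22}
$$

**Lowering the loss requires motion along sharp directions.** Decompose
$$
D=\tfrac12(F^2-\|W\|^2)+\langle W-W^\circ,\Phi_2P\rangle+\langle W(I-P),\Phi_2\rangle.
$$
By balancedness, $\|W\|^2=\frac1L\sum_i\operatorname{tr}\big((W_i^\top W_i)^L\big)$. The right side is a convex function of $\theta$, being a sum of powers of Schatten norms. Its tangent inequality at $\theta_1$ bounds the first term:
$$\tfrac12(F^2-\|W\|^2)\le-\sum_k\sigma_k^{2L-1}q_k\le FQ_1\le\sqrt r\,Q_1.$$

By (22), the second term is at most $4\sqrt rD/(9\kappa F)\le\frac49D$.

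The matrix $W(I-P)$ has rank at most $r$, and $W_1=PW_1$. So the third term is at most $\sqrt r\,\|W_1(I-P)\|\le\kappa\sqrt r\,Q_2$.

Together these give $\frac59D\le\kappa\sqrt{2r}\,Q$, and so
$$
Q\ge\frac{D}{3\kappa\sqrt r}. \tag{23}
$$

**The size of the update.** For $x\le1$, inequalities (21) and (23) give $Q^2/\|\Delta\|^2\ge L\Gamma_0^2/(18\kappa^2r^2)$.

For $x\ge1$, use the identity $\|\Delta\|^2=\|\theta\|^2-\|\theta_1\|^2-2\langle\Delta,\theta_1\rangle$. We have
$$
\|\theta\|^2-\|\theta_1\|^2\le L\sum_k(1-\sigma_k^2)\le2r\log\kappa,\qquad |\langle\Delta,\theta_1\rangle|=\Big|\sum_k\sigma_kq_k\Big|\le\kappa\sqrt r\,Q.
$$
Hence
$$\frac{Q^2}{\|\Delta\|^2}\ge\frac{Q^2}{2r\log\kappa+2\kappa\sqrt r\,Q}.$$
The right side increases with $Q$, and (23) gives $Q\ge\Gamma_0/(6\kappa\sqrt r)$. At this value the denominator is at most $r(1+2\log\kappa)\le2\kappa r$.

In both time ranges we obtain
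$$
\frac{Q^2}{\|\Delta\|^2}\ge\frac{\Gamma_0^2}{72\kappa^3r^2}\ge\frac{F^4}{360\kappa^3r^2}\ge\frac{\operatorname{tr}\Sigma^{2L-2}}{360\kappa^6r}.
$$
The last step uses $F^2\ge r/\kappa^2$ and $F^2\ge\sigma_r^2\operatorname{tr}\Sigma^{2L-2}\ge\operatorname{tr}\Sigma^{2L-2}/\kappa$.

Since $\lambda\le\rho\operatorname{tr}\Sigma^{2L-2}/r$, inequality (14) gives
$$\frac{\Delta^\top H\Delta}{\|\Delta\|^2}\ge\frac{\operatorname{tr}\Sigma^{2L-2}}{600\kappa^6r}.$$
Now (7) follows from (13).

*Proof of (b).* Rescale so that $\sigma_1=1$. Put $\mu=1/(20L)$ and $h=\min(Lt,1)$. By (16), $\omega-1\le\min\big(\mu(1+\mu)t,\ \mu/L\big)$. Thus
$$(L-1)(\omega-1)\le\frac{h}{16L}.$$

Let $y=\|W_1e_1\|^2$ and $w=\|We_1\|$. Jensen's inequality gives $w^2=e_1^\top(W_1^\top W_1)^Le_1\ge y^L$. By (15), $\dot y\le-2w(w-\frac12)$, which is at most $-3/8$ whenever $y^{L/2}\ge3/4$.

It follows that $y\le\max\big(1-3t/8,\ (3/4)^{2/L}\big)$, and hence $1-\sqrt y\ge3h/(16L)$. Therefore
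$$q_1\le\sqrt y-1+(L-1)(\omega-1)\le-\frac{h}{8L}.$$

Each layer gradient has rank at most $r$ and spectral norm at most $2(1+\mu)^2\le2.11$. Also $\|\Delta_i\|\le(1+\omega)\sqrt r\le2.11\sqrt r$. So $\|\Delta\|\le2.11\sqrt{Lr}\,h$, and
$$q_1^2\ge\frac{\|\Delta\|^2}{300L^3r}.$$
Dividing by $\|\xi_1\|^2\|\Delta\|^2=L\|\Delta\|^2$ gives the cosine bound.

Since $Q^2\ge q_1^2$ and $\lambda\le\rho$, inequality (14) yields $\Delta^\top H\Delta\ge\|\Delta\|^2/(500L^3r)$. Combining this with (13) and $\operatorname{tr}\Sigma^{2L-2}\le r$ proves (8).

*Probabilities.* By Lemma 4, $s_k\le(1+\rho)\sigma_k^L$. This gives the spectral-norm condition in (b). The other conditions follow from Markov's inequality, using $\mathbb E\|\Phi_2P\|^2=r\|\Phi_1\|^2/d$ and $\mathbb E\|\Phi_2e_1\|^2=\|\Phi_1\|^2/d$. ∎

### A.6 Extending the Lower Bound to ReLU Networks

Under Assumption 4, fact (F2) provides a Clarke Jacobian $J$ of the old-task outputs at $\theta_1$ such that
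$$
\lambda\theta_1=J^\top(Y_1-f_{\theta_1}(X_1)). \tag{24}
$$
At a point of differentiability with no vanishing preactivation, it is the ordinary Jacobian. Define $\alpha(t)$ by (1) with $H=J^\top J$, and put
$$
\nu=\frac{\|\theta_1\|^2}{L},\qquad A=\frac{\|Y_1-f_{\theta_1}(X_1)\|}{\lambda},\qquad E_0=\|Y_2-f_{\theta_1}(X_2)\|,\qquad \chi=\frac{\Gamma_0}{AE_0\,\nu^{L-1}}.
$$

**Theorem 3.** Under Assumption 4, suppose that $\Gamma_0>0$. Then (9) holds at every $t>0$ with $\|\theta(t)\|\le\|\theta_1\|$. These times include all those with $\Gamma(t)\ge0$. Moreover, whatever the hidden widths,
$$\nu\le\frac{\|Y_1\|^2}{4\lambda},\qquad A\le\frac{\|Y_1\|}{\lambda}.$$

*Proof.* Write $f=f_{\theta_1}(X_1)$. Pair (24) with a single layer and use (F1). This gives $\lambda\|W_i\|^2=\langle Y_1-f,f\rangle$ for every $i$. Thus all layers have squared norm $\nu$. The bounds on $\nu$ and $A$ follow from $0\le\langle Y_1-f,f\rangle\le\|Y_1\|^2/4$.

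**Bounds on Jacobians.** For a frozen map, the derivative in layer $i$ on sample $n$ has the form $Z\mapsto B_{i,n}Zh_{i-1,n}$. For $i<L$ and $i>1$, respectively,
$$\|B_{i,n}\|^2\le\prod_{j>i}\|W_j\|^2,\qquad \sum_n\|h_{i-1,n}\|^2\le\prod_{j<i}\|W_j\|^2.$$
At the two ends, $B_{L,n}=I_{d_y}$ and $h_{0,n}=x_n$, where $\|X\|_2\le1$ and $\|X\|^2\le d$. Summing over layers and using convexity in (F1) gives
$$\operatorname{tr}H=\|J\|^2\le(d+d_y+L-2)\nu^{L-1}.$$

The same estimates bound the squared operator norm of any new-task Jacobian by $\sum_i\prod_{j\ne i}\|W_j\|^2$. On the ball $\|\theta\|\le\|\theta_1\|$, Maclaurin's inequality bounds this sum by $K^2:=L\nu^{L-1}$.

**A sharp direction.** By (24), $\|J\Delta\|\ge|\langle\Delta,\theta_1\rangle|/A$. Also,
$$
-\langle\Delta,\theta_1\rangle=\tfrac12\big(\|\theta_1\|^2-\|\theta(t)\|^2\big)+\tfrac12\|\Delta\|^2. \tag{25}
$$
The loss is nonincreasing. So by Lemma 3, the curve stays in the ball as long as $\Gamma\ge0$.

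If $\Gamma(t)\ge\Gamma_0/2$, then Lemma 3 and (25) give $-\langle\Delta,\theta_1\rangle\ge L\Gamma_0t/2$. The speed on $[0,t]$ is at most $KE_0$, so $\|\Delta\|\le KE_0t$.

If $\Gamma(t)<\Gamma_0/2$ and $\theta(t)$ lies in the ball, convexity of the loss in the outputs gives
$$\Gamma_0/2\le D\le E_0\|f_{\theta(t)}(X_2)-f_{\theta_1}(X_2)\|\le E_0K\|\Delta\|.$$
Equation (25) gives $-\langle\Delta,\theta_1\rangle\ge\|\Delta\|^2/2$.

In both cases, $|\langle\Delta,\theta_1\rangle|/\|\Delta\|\ge\Gamma_0/(4KE_0)$. Hence
$$\frac{\Delta^\top H\Delta}{\|\Delta\|^2}\ge\frac{\Gamma_0^2}{16L\,\nu^{L-1}A^2E_0^2}.$$
The trace bound now gives (9). ∎

*Remark.* The quantity $\chi$ can be an absolute constant. Take ReLU activations and the $2d$ inputs $\pm e_j/\sqrt2$. Let the old and new labels be the positive parts of the first and second input coordinates. The weights $W_i=\sigma e_1e_1^\top$ are stationary when $\sigma^L+2\lambda\sigma^{2-L}=1$. They give $\chi=\sigma^L/(4\sqrt{1+\sigma^{2L}})$, which tends to $1/\sqrt{32}$ as $\lambda\to0$ along the branch $\sigma\to1$, at every depth and width.
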